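# What the RMSProp Sampler Teaches a $(1+\varepsilon)$-class Classifier: Soft-Thresholded Scores and Inverted Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact negative sampling, energy-based $(1+\varepsilon)$-class classification ranks points by their density. Its fast variant, RMSProp-EOPE, uses a sampler that ignores the scale of the energy. We determine what this variant learns. As the sampler's step vanishes, all equilibria of training converge to a single detector. Without known anomalies, this detector solves an $\ell_1$-penalized score matching problem, and its ranking does not depend on $\varepsilon$. For every analytic density that peaks away from the boundary, in dimension two or more, it is either constant on the bulk of the data or inverts the density order.

## 1. Introduction

An anomaly detector is usually judged by the order in which it places points. Borisyak et al. (2019) accordingly regard any increasing function of the normal-class density as a one-class solution. Their energy OPE (EOPE) method trains a logit $g$ against negative samples from the density proportional to $e^g$. Their Theorem 1 shows that, without known anomalies, the result is such a solution.

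Exact sampling is slow, so they also propose RMSProp-EOPE. Its sampler divides $\nabla g$ by a running root mean square and then adds Gaussian noise of fixed size. They suggest that an improper sampler does little harm when $\varepsilon$ is near 1.

This sampler behaves identically for $g$ and for $100g$, so it cannot track $e^g$, and their theorem does not apply. What function does RMSProp-EOPE learn, and is it a one-class solution?

**Contribution.** We answer this question in the small-step limit, for models of unlimited capacity. We start from the discrete algorithm, with its memory and with known anomalies, and prove that all its equilibria have the same limit (Theorem 1). We identify the limit, give it in closed form for independent features, and determine exactly when it is constant (Theorem 2). We then show that the one-class property fails for a broad class of smooth densities (Theorem 3). The proofs use two inequalities for RMSProp that hold for arbitrary gradient sequences.

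**Notation.** The feature space $\Omega\subset\mathbb R^d$ is a closed box. The normal and anomalous classes have Lipschitz densities $P^+>0$ and $P^-\ge0$. As in the original method, $\gamma\ge0$ weights the known anomalies, $1-\varepsilon>0$ weights the negative samples, and $c>0$ weights the penalty $g^2$ on these samples. We assume $\gamma P^-<e^{1/(2c)}P^+$; for the published value $c=10^{-3}$ the factor is $e^{500}$. The sigmoid is $\sigma$, and $H^1$ is the Sobolev space. We write $a_\pm=\max(\pm a,0)$ and $\operatorname{soft}_\tau(a)=\operatorname{sign}(a)(|a|-\tau)_+$.

## 2. Equilibria of RMSProp-EOPE

With all operations taken coordinatewise, the sampler is

$$
m_{t+1}=\rho m_t+(1-\rho)\nabla g(x_t)^2,\qquad
u_t=\frac{\nabla g(x_t)}{\sqrt{m_{t+1}+\delta}},\qquad
x_{t+1}=x_t+\eta\,(u_t+\lambda\xi_t),\tag{1}
$$

where the $\xi_t$ are independent standard Gaussian vectors. We reflect the chain at the walls of $\Omega$. We also allow the usual stabilizer $\delta\ge0$. The published formula has $\delta=0$, and there we read $0/0$ as $0$.

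Suppose the negative samples have density $q$. The expected training update of Borisyak et al. (2019, Algorithm 2, with the penalty) vanishes in every direction exactly when

$$
P^+\sigma(-g)-\gamma P^-\sigma(g)=(1-\varepsilon)(1+2cg)\,q.\tag{2}
$$

An *equilibrium* is a Lipschitz function $g$ for which the chain (1) has a stationary law whose $x$-marginal $q$ satisfies Equation 2.

For $\gamma=0$ and the exact choice $q\propto e^g$, Equation 2 makes $P^+$ an increasing function of $g$. The failures described below are therefore due to the sampler, and not to the penalty.

### 2.1 The small-step limit

We let $\eta\to0$ with the temperature $T=\eta\lambda^2/2$ fixed. This is the Langevin scaling, in which both drift and noise survive.

Call $g\in H^1(\Omega)\cap C(\Omega)$ a *limit detector* if Equation 2 holds with a strictly positive probability density $q$, and some measurable $z:\Omega\to[-1,1]^d$ satisfies

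$$
z\cdot\nabla g=\|\nabla g\|_1\ \text{ a.e.},\qquad
\int(T\nabla q-qz)\cdot\nabla\phi=0\quad\text{for all }\phi\in H^1.\tag{3}
$$

**Theorem 1.** *For every $T>0$ there is exactly one limit detector $g$. Equilibria exist whenever $\delta>0$. If $\rho=0$ or $0.9\le\rho<1$ is fixed, then every sequence of equilibria with $\eta\to0$, $\delta\to0$ and $\eta\lambda^2=2T$ converges to $g$, uniformly and in $H^1$.*

Informally, the drift becomes the sign of the gradient. There are two obstacles to proving this. The learned function depends on $\eta$ and could oscillate on the scale of a single step. Also, the limit often has large flat regions, where $u_t$ is a ratio of two vanishing quantities and can be as large as $(1-\rho)^{-1/2}$. We overcome both by using the approximate reversibility of short pieces of the chain. The proof is in Appendix A.

### 2.2 Implicit $\ell_1$ regularization

Put $\tau=1/T=2/(\eta\lambda^2)$ and

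$$h=\log\left[(1-\varepsilon)(1+2cg)(1+e^g)\right].$$

This is a strictly increasing transformation of $g$, so it defines the same ranking.

**Theorem 2.** *Let $g$ be the limit detector.*

*(a) If $\gamma=0$, then $h$ is the only function in $H^1\cap C$ such that $q=P^+e^{-h}$ has integral one and*

$$
h\in\operatorname*{arg\,min}_{\phi\in H^1}\ \mathbb E_{x\sim q}\left[\tfrac12|\nabla\phi-\nabla\log P^+|^2+\tau\|\nabla\phi\|_1\right].\tag{4}
$$

*In particular, $h$ does not depend on $\varepsilon$ or $c$. Moreover, $\mathbb E_q|\nabla h-\nabla\log P^+|^2\le d\tau^2$.*

*(b) If $\gamma=0$ and $P^+=\prod_ip_i(x_i)$, then $h=\sum_ih_i(x_i)$ with*

$$h_i'=\operatorname{soft}_\tau\big((\log p_i)'\big).\tag{5}$$

*(c) For any $\gamma$, let the number $g_0$ solve $\sigma(-g_0)-\gamma\sigma(g_0)=(1-\varepsilon)(1+2cg_0)$, and let $q_0$ be given by Equation 2 with $g=g_0$. Then $g$ is constant if and only if $q_0>0$ and*

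$$\int\nabla q_0\cdot\nabla\phi\le\tau\int q_0\|\nabla\phi\|_1\quad\text{for all }\phi\in H^1.$$

*If $\max_i\|\partial_i\log P^+\|_\infty<\tau$, this happens for all sufficiently small $\gamma\ge0$.*

Intuitively, the sampler can reproduce any slope of the log-density up to $\tau$, and the classifier learns only the remainder. By part (c), the sampler can also cancel the labeled anomalies completely. This occurs for highly imbalanced data, the setting for which the method was designed.

### 2.3 Loss of the one-class property

Let $\Omega_0=\{x:P^+(x)>\max_{\partial\Omega}P^+\}$. For a Gaussian mixture in a large box, this set carries almost all the mass.

**Theorem 3.** *Let $d\ge2$ and $\gamma=0$. Let $P^+$ be smooth, with every partial derivative nonzero almost everywhere in $\Omega_0\ne\emptyset$. Then, for every $T>0$, either the limit detector is constant on $\Omega_0$, or there are $x,y\in\Omega_0$ with*

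$$P^+(x)<P^+(y)\qquad\text{and}\qquad g(x)>g(y).$$

The hypothesis holds for every real-analytic density with $\Omega_0\ne\emptyset$, since none of its partial derivatives can vanish identically. The reason for the failure is geometric: the $\ell_1$ penalty calls for level sets with flat faces, and those of $P^+$ have none. Theorems 2 and 3 are proved in Appendix B.

## 3. Implementation details

Of the hyper-parameters above, only $\tau$ affects the limiting one-class ranking. Moving $\varepsilon$ toward 1 does not repair it. Small $\tau$ makes the score error $\nabla h-\nabla\log P^+$ small. However, this error equals $-\nabla\log q$, so the negative samples then become nearly uniform, as in brute-force OPE. Large $\tau$ gives a constant detector.

Convergence in Theorem 1 is uniform. Every strict inversion of the limit therefore persists, on neighborhoods of the two points, for all equilibria with small $\eta$ and $\delta$. Ties in the limit may still be broken at finite $\eta$ by differences that tend to zero.

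The convergence statement covers the sign sampler $\rho=0$ and the customary values $0.9$, $0.99$ and $0.999$. We do not prove it for $0<\rho<0.9$; the restriction enters only through Lemma 2. Our results describe equilibria, and we make no claim that a particular optimizer reaches them.

## 4. Relation to other methods

Nijkamp et al. (2019) and Agoritsas et al. (2023) describe training with inexact samplers by moment matching, and the latter also solve parametric examples. Equation 2 is the corresponding condition for EOPE. Here we solve it over all functions, for general data and in every dimension. Modified drifts are common in such training, gradient clipping being an example (Du and Mordatch, 2019). A recent analysis treats clipping as an error term in a bound on the score (arXiv:2612.50291, Proposition 3).

Yin et al. (2022) train a classifier against noiseless normalized gradient ascent. Assuming that the ascent finds global maxima, they show that the optimal classifier is constant on the support of the data. For the noisy sampler (1), Theorem 2 gives the exact threshold for such a collapse, and the learned function on the other side of it.

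For a fixed objective, the approximation of RMSProp by sign descent is known (Ma et al., 2022). Rensmeyer and Niggemann (2024) compute biased stationary laws of adaptive samplers for fixed one-dimensional targets. These results do not cover an objective that depends on the sampler, and with irregular gradients the memory can even reverse the mean drift (Reddi et al., 2018). Xie and Li (2024) bound the average Adam update by telescoping $\log m_t$. Lemma 1 uses their idea, but replaces the range of $\log m_t$, which we cannot control, by a count of records.

Hyvärinen (2007) connected Langevin contrastive divergence with score matching, and soft thresholding is classical (Donoho and Johnstone, 1994). Our proofs also borrow monotonicity arguments (Minty, 1962), uniqueness by truncation (Chipot and Michaille, 1989), and the splitting of a path at its maximum (Sparre Andersen, 1954). The preference of anisotropic total variation for flat faces is familiar in imaging (Esedoglu and Osher, 2004).

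## 5. Examples

The following computations use Equation 5, with $\gamma=0$.

**Gaussian data.** For the standard Gaussian restricted to $[-L,L]^d$,

$$h(x)=\text{const}-\tfrac12\sum_i(|x_i|-\tau)_+^2.$$

Let $\tau<L$, and let $r$ be the correlation of $x_1^2$ and $(|x_1|-\tau)_+^2$ under $P^+$. By the bivariate central limit theorem, the probability that $h$ strictly inverts two independent normal points tends to $\arccos(r)/\pi$ as $d\to\infty$. For $\tau=2$ and large $L$ we have $r\approx0.57$, so about 31% of pairs are inverted.

**A rare cluster.** Restrict $(1-p)\mathcal N(0,1)+p\,\mathcal N(L,a^2)$ to $[-L,2L]$, where $p,a\in(0,1)$ are fixed and $L\to\infty$. At $x=sL$ the score tends to $-\infty$ for $0<s<1/(1+a)$, and to $+\infty$ for $1/(1+a)<s<1$. Since $(\log q)'$ is the score clipped to $[-\tau,\tau]$, bounded convergence gives

$$h(L)-h(0)=\tau L\,\frac{1-a}{1+a}+o(L).$$

On bounded neighborhoods of the two centers, $h$ varies by $O(1)$. Typical points of the narrower cluster thus outrank typical points of the main one, however small $p$ is.

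**Uniform anomalies.** On $[0,L^2]$, let the score be $\tau+1$ on $[L,L+1]$ and $-\tau$ elsewhere. Then $h$ is constant on $[0,L]$ and larger by one on $[L+1,L^2]$. As $L\to\infty$, the ROC AUC against uniform anomalies tends to 1 for $P^+$ and to 0 for $h$.

**Laplace data.** If $P^+\propto e^{-a\|x\|_1}$ with $a>\tau$, then $h=(1-\tau/a)\log P^++\text{const}$. This is a one-class solution, so smoothness cannot be dropped from Theorem 3.

## 6. Conclusion

The RMSProp sampler changes the target of EOPE training. In the small-step limit the new target is unique, and in the one-class case it is an $\ell_1$ shrinkage of the log-density's gradient with threshold $2/(\eta\lambda^2)$. The resulting detector can be constant, ignore labeled anomalies, or rank a rare cluster above the main one. The range $0<\rho<0.9$ remains open, as does the long-memory regime $1-\rho=O(\eta)$.

## Appendix A.

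We prove Theorem 1 through six lemmas. The first two are deterministic. Put $\beta=1-\rho$ and $\omega=\rho/\beta$. For numbers $G_1,\dots,G_N\ge0$, define

$$v_0=0,\qquad v_t^2=\rho v_{t-1}^2+\beta G_t^2,\qquad S=\sum_{t=1}^N G_t^2/v_t.$$

Let $S^{\rm rev}$ be the value of $S$ for the reversed sequence. Call $t$ a *record* if $G_t>\max(0,G_1,\dots,G_{t-1})$, and let $R_N$ be the number of records.

**Lemma 1.** *For $0\le\rho<1$, we have $\sum_{t}G_t^2/v_t^2\le N+\big(\beta^{-1}+\omega\log\beta^{-1}\big)R_N$.*

**Proof.** The case $\rho=0$ is immediate, so let $\rho>0$. Terms before the first record vanish, and a term at a record is at most $1/\beta$. Every other term equals

$$1+\omega\,(1-v_{t-1}^2/v_t^2)\le1+\omega\log(v_t^2/v_{t-1}^2).$$

At a record of height $A$ we have $v_t^2\ge\beta A^2$, and until the next record $v_t^2\le A^2$. The logarithms following each record therefore telescope to at most $\log\beta^{-1}$. ∎

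**Lemma 2.** *If $\rho=0$ or $0.9\le\rho<1$, then $S+S^{\rm rev}\ge2\sum_tG_t$.*

**Proof.** For $\rho=0$ there is equality. Let $0<\beta\le0.1$. By continuity we may assume that all $G_t>0$. Put $\kappa=\beta^{-1/2}-1$ and $\theta=\rho/\sqrt\beta$. Then $\kappa>2$ and $\kappa\beta<0.217$.

Fix $G>0$. For any $v\ge0$ write $v'=(\rho v^2+\beta G^2)^{1/2}$. The identities $\omega(v'^2-v^2)=G^2-v'^2$ and $Gv-v'^2=(G-v)(\rho v-\beta G)$ give

$$
F(G,v):=\frac{G^2}{v'}-G-\omega(v'-v)=\frac{(G-v')(G-v)(\rho v-\beta G)}{v'(v+v')}.
$$

Since $v'$ lies between $v$ and $G$, $F$ is negative only if $\beta G>\rho v$. In that case $0\le G-v'\le(1-\sqrt\beta)G$, $0\le G-v\le G$ and $v'(v+v')\ge\beta G^2$. Hence

$$F(G,v)_-\le\kappa(\sqrt\beta\,G-\theta v)_+.\tag{6}$$

We claim that, for all $v,y\ge0$,

$$F(G,v)_-\le F(G,y)_++\kappa\left[(y'-\theta v)_+-(y-\theta v')_+\right].\tag{7}$$

If $y\le\theta v'$, this follows from (6) and $y'\ge\sqrt\beta G$. Otherwise scale to $y=1>\theta v'$. By (6) and $(y'-\theta v)_+\ge y'-\theta v$, it suffices to prove

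$$X:=\kappa\left[1-y'-\theta v'+\max(\sqrt\beta G,\theta v)\right]\le F(G,1)_+.$$

We may assume $X>0$. We first show that $X\le\frac14-G^2$.

- Suppose the maximum is $\sqrt\beta G$. As $1-y'\le\beta$ and $\theta v'\ge\rho G$, we get $X\le\kappa\beta-\kappa(\rho-\sqrt\beta)G\le\frac14-G$. Then $G<\frac14$, and the bound follows.
- Suppose the maximum is $\theta v$. The difference $v-v'$ increases with $v$, so we may increase $v$ until $\theta v'=1$. Then $\theta^2v^2=1/\rho-\rho G^2$, and $\theta v>y'\ge\sqrt\rho$ because $X>0$. Therefore

$$X\le\kappa\,\frac{\theta^2v^2-y'^2}{2\sqrt\rho}=\kappa\beta\,\frac{1+\rho}{2\rho^{3/2}}-\frac{\kappa G^2}{2\sqrt\rho}\le\frac14-G^2.$$

In particular $G<1$, so $y'\le1$ and $1-y'\ge\beta(1-G^2)/2$. Consequently

$$F(G,1)\ge G^2-G+\tfrac\rho2(1-G^2)\ge0.45-G+0.55\,G^2\ge\tfrac14-G^2,$$

where the last step uses that $1.55G^2-G+0.2$ has no real root. This proves (7).

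Now let $y_{N+1}=0$ and $y_t^2=\rho y_{t+1}^2+\beta G_t^2$. Apply (7) to $(G,v,y)=(G_t,v_{t-1},y_{t+1})$ and sum over $t$. The brackets telescope, giving

$$\sum_tF(G_t,v_{t-1})_-\le\sum_tF(G_t,y_{t+1})_++\kappa y_1.$$

Add the same inequality for the reversed sequence. By the definition of $F$, the result is

$$S+S^{\rm rev}-2\sum_tG_t\ge(\omega-\kappa)(v_N+y_1),$$

and $\omega=\beta^{-1}-1\ge\kappa$. ∎

**Solving Equation 2.** The left side of Equation 2 decreases in $g$ and, by our assumption on $\gamma P^-$, is positive for $g\le-1/(2c)$. For each $q>0$ the equation thus has a unique root $g>-1/(2c)$. This root depends smoothly on $(P^+,P^-,q)$ and strictly decreases in $q$.

Write the equation as $q=Q(x,g)$, and put $b=\nabla_xQ$ and $\chi=-\partial_gQ$. Then

$$\nabla q=b(x,g)-\chi(x,g)\nabla g,\tag{8}$$

and $\chi>0$ wherever $Q>0$. For $g$ in a compact subset of $(-1/(2c),\infty)$, the functions $Q,b,\chi$ are bounded and Lipschitz in $g$, uniformly in $x$.

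**Lemma 3.** *There is at most one limit detector.*

**Proof.** Let $g$ and $\tilde g$ be two, and mark the quantities belonging to the second by tildes. For $a>0$ let $\phi=\min((g-\tilde g)_+,a)$ and $E_a=\{0<g-\tilde g<a\}$. Subtracting the two copies of (3) and using (8),

$$
T\!\int\!\chi|\nabla\phi|^2+\int\! q(z-\tilde z)\cdot\nabla\phi
=\int\!\big[T(b-\tilde b)-T(\chi-\tilde\chi)\nabla\tilde g-(q-\tilde q)\tilde z\big]\cdot\nabla\phi .
$$

The second integral is nonnegative, because $(z-\tilde z)\cdot\nabla(g-\tilde g)\ge0$. On $E_a$ the bracket has norm at most $Ca(1+|\nabla\tilde g|)$. Hence

$$\|\nabla(\phi/a)\|_2\le C\,\big\|1+|\nabla\tilde g|\big\|_{L^2(E_a)}\to0\qquad(a\to0).$$

Since $\phi/a\to\mathbb I[g>\tilde g]$ in $L^2$, this indicator is constant almost everywhere. It cannot equal one, for then $q<\tilde q$ almost everywhere. So $g\le\tilde g$, and symmetry gives equality. ∎

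**Unfolding the box.** Reflect $\Omega$ in its walls to obtain a torus $\mathbb T$. Extend all functions evenly and divide all densities by $2^d$, which preserves Equation 2. Stationary laws of the reflected chain correspond to reflection-invariant stationary laws of (1) on $\mathbb T$. Let $\mathcal K=e^{T\eta\Delta}$ be convolution with the noise of one step, and let $k_j$ be the kernel of $\mathcal K^j$. Note that $|u_t|\le U:=\sqrt{d/\beta}$.

**Lemma 4.** *An equilibrium exists if $\delta>0$.*

**Proof.** For any law of $y\in\mathbb T$, the density $q$ of $x=y+\eta\lambda\xi$ is at least $\min k_1>0$ and has $C^1$ norm at most $\|k_1\|_{C^1}$. The corresponding root $g$ of Equation 2 thus satisfies $|\nabla g|^2\le M$, with $M$ independent of the law.

Consider the reflection-invariant laws of $(y,m)$ on $\mathbb T\times[0,M]^d$. They form a convex, weakly compact set. Given such a law, define $x$ and $g$ as above, and compute the updated memory $m'$ and the drift $u$ from (1). Map the law to that of $(x+\eta u,m')$.

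This map preserves the set. It is continuous, since weak convergence of laws implies uniform convergence of $\nabla g$, and $u$ is continuous in $(\nabla g,m)$ for $\delta>0$. The Schauder–Tychonoff theorem gives a fixed point, which is an equilibrium. ∎

Now take a sequence of equilibria $(g_\eta,q_\eta)$ as in Theorem 1. Expectations refer to the stationary chains. Put $z_\eta(x)=\mathbb E[u_1\mid x_1=x]$. Constants $C$ do not depend on $\eta$, $\delta$ or $N$.

**Lemma 5.** *Along a subsequence, $q_\eta\to q$ and $g_\eta\to g$ uniformly and weakly in $H^1$, and $z_\eta\to z$ weak-star in $L^\infty$. The limit satisfies $q>0$, Equation 2 and the integral identity in (3). Moreover,*

$$T\|\nabla q_\eta\|_2^2\le\mathbb E[u_1\cdot\nabla q_\eta(x_1)]+o(1).\tag{9}$$

**Proof.** Stationarity gives $\mathcal K^{j-1}q_\eta(x)=\mathbb E\,k_j(x-x_1-\eta u_1)$, while $\mathcal K^jq_\eta(x)=\mathbb E\,k_j(x-x_1)$. By Gaussian scaling,

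$$\int\sup_{|y|\le U\eta}|D^{r+1}k_j(x+y)|\,dx\le C(j\eta)^{-(r+1)/2},\qquad r=0,2.$$

The mean value theorem therefore yields

$$\|D^r(\mathcal K^{j-1}q_\eta-\mathcal K^jq_\eta)\|_\infty\le C\eta\,(j\eta)^{-(r+1)/2}\|q_\eta\|_\infty.\tag{10}$$

Take $r=0$ and sum up to $n=\lceil a/\eta\rceil$. For $\eta\le a$ we obtain

$$\|q_\eta-\mathcal K^nq_\eta\|_\infty\le C\sqrt a\,\|q_\eta\|_\infty .$$

The $C^1$ norm of $\mathcal K^nq_\eta$ is bounded in terms of $a$. One small value of $a$ thus shows that the $q_\eta$ are uniformly bounded, and letting $a\to0$ shows that they are equicontinuous.

Since $D^2k_1$ has integral zero, equicontinuity gives $\eta\|D^2\mathcal Kq_\eta\|_\infty\to0$. Together with (10) for $j=1$ and $r=2$, this gives $\eta\|D^2q_\eta\|_\infty\to0$.

If $\mu$ is the law of $x_1+\eta u_1$, then $q_\eta=\mathcal K\mu$. In an orthonormal Fourier basis with frequencies $\zeta$,

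$$
\mathbb E[q_\eta(x_1+\eta u_1)-q_\eta(x_1)]=\sum_\zeta\big(e^{T\eta|\zeta|^2}-1\big)|\hat q_\eta(\zeta)|^2\ge T\eta\|\nabla q_\eta\|_2^2 .
$$

Taylor expansion of the left side proves (9). The right side of (9) is at most $C\|\nabla q_\eta\|_2+o(1)$, so $q_\eta$ is bounded in $H^1$. We can now extract limits $q$ and $z$.

For smooth $\phi$, stationarity gives

$$0=\eta^{-1}\mathbb E[\mathcal K\phi(x_1+\eta u_1)-\phi(x_1)]=\int q_\eta(T\Delta\phi+z_\eta\cdot\nabla\phi)+O(\eta).$$

In the limit this is the integral identity, which extends to $H^1$ by density.

A nonnegative $H^1$ solution of $\operatorname{div}(T\nabla q-qz)=0$ with bounded $z$ satisfies the Harnack inequality $\sup_Bq\le C\inf_Bq$ on small balls (Gilbarg and Trudinger, 2001, Theorem 8.20; for $d=1$ add a dummy variable). Since $\int q=1$, it follows that $q>0$. The statements about $g_\eta$ now follow from (2) and (8). ∎

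Write $\chi(x)=\chi(x,g(x))$ and $b(x)=b(x,g(x))$. The function $\chi$ is continuous and positive.

**Lemma 6.** *For each coordinate $i$, we have $|z_i|\le1$ almost everywhere, and*

$$\liminf\mathbb E\big[\chi(x_1)\,u_{1,i}\,\partial_ig_\eta(x_1)\big]\ge\int q\chi\,|\partial_ig|.\tag{11}$$

**Proof.** Fix $N$. All $o(1)$ terms refer to $\eta\to0$.

*Approximate reversibility.* Given $x_1,\dots,x_t$, the next point has a mixture of Gaussian laws centered within $U\eta$ of $x_t$. Consider the driftless Gaussian walk started from $q_\eta$. By the chain rule and convexity, the Kullback–Leibler divergence of $(x_1,\dots,x_N)$ from this walk is at most $NU^2\eta/(4T)$. Pinsker's inequality makes their total variation distance $o(1)$.

The walk has density $q_\eta(x_1)\prod_tk_1(x_{t+1}-x_t)$. Its reversal has the same density with $q_\eta(x_N)$ in place of $q_\eta(x_1)$. By equicontinuity of $q_\eta$, the laws of the block $(x_1,\dots,x_N)$ and of its reversal therefore differ by $o(1)$ in total variation.

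Apply the notation of Lemmas 1 and 2 to $G_t=|\partial_ig_\eta(x_t)|$. Then $|u_{t,i}|=G_t/V_t$, where

$$V_t^2=v_t^2+\rho^tm_{1,i}+\delta.$$

*The bound on $z$.* First consider the two-sided driftless walk with uniform marginals, which is stationary and reversible. Let

$$p_t(x)=\Pr(G_0>G_j\text{ for }1\le j<t\mid x_0=x).$$

Given $x_0$, the past and the future are independent and have the same law. Hence $\mathbb Ep_t^2$ is the probability that $G_0>G_j$ for all $0<|j|<t$. At most one of $t$ consecutive times can be such a strict maximum, so $\mathbb Ep_t^2\le1/t$. By reversibility, time $t$ is a record with probability at most $\mathbb Ep_t\le t^{-1/2}$. Thus $\mathbb ER_N\le2\sqrt N$ for this walk.

Since $q_\eta\le C$, the actual chain has $\mathbb ER_N\le C\sqrt N+o(1)$. For continuous $\phi\ge0$, stationarity and Lemma 1 give

$$
\mathbb E[\phi(x_1)u_{1,i}^2]=\frac1N\mathbb E\Big[\phi(x_1)\sum_tu_{t,i}^2\Big]+o(1)\le\int\phi q+\frac{C\|\phi\|_\infty}{\sqrt N}+o(1).
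$$

Use $|u|\le(1+u^2)/2$, and let $\eta\to0$ and then $N\to\infty$. We obtain $|\int\phi qz_i|\le\int\phi q$, so $|z_i|\le1$.

*Inequality (11).* Lemma 5 gives $\mathbb EG_t^2\le C$. By stationarity, $v_t^2=m_{t+1,i}-\rho^tm_{1,i}$ converges in law to $m_{1,i}$ as $t\to\infty$. Fatou's lemma then gives $\mathbb Em_{1,i}\le C$. Also,

$$0\le\frac{G_t^2}{v_t}-\frac{G_t^2}{V_t}\le\frac{V_t-v_t}{\beta}\le\frac{\rho^{t/2}\sqrt{m_{1,i}}+\sqrt\delta}{\beta}.$$

Put $\bar\chi=N^{-1}\sum_t\chi(x_t)$, so that $\bar\chi-\chi(x_t)\to0$ in $L^2$. Averaging over the block,

$$\mathbb E[\chi(x_1)G_1^2/V_1]\ge N^{-1}\mathbb E[\bar\chi S]-C/N-o(1).$$

Reversal of the block turns $\bar\chi S$ into $\bar\chi S^{\rm rev}$. Both are bounded in $L^2$, so their expectations differ by $o(1)$. Lemma 2 now gives

$$N^{-1}\mathbb E[\bar\chi S]\ge N^{-1}\mathbb E\Big[\bar\chi\sum_tG_t\Big]-o(1)=\int q\chi\,|\partial_ig_\eta|-o(1).$$

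Weak lower semicontinuity, followed by $N\to\infty$, proves (11). ∎

**Proof of Theorem 1.** Insert (8) into (9). The coefficients $b(x,g_\eta)$ and $\chi(x,g_\eta)$ converge uniformly. Lemma 6 and the integral identity with $\phi=q$ give

$$
\begin{aligned}
T\limsup\|\nabla q_\eta\|_2^2&\le\int q\,(z\cdot b-\chi\|\nabla g\|_1)\le\int q\,(z\cdot b-\chi\,z\cdot\nabla g)\\
&=\int qz\cdot\nabla q=T\|\nabla q\|_2^2\le T\liminf\|\nabla q_\eta\|_2^2 .
\end{aligned}
$$

All these inequalities are therefore equalities. It follows that $z\cdot\nabla g=\|\nabla g\|_1$ almost everywhere and that $q_\eta\to q$ strongly in $H^1$. By (8), also $g_\eta\to g$ strongly in $H^1$.

By reflection symmetry, the restriction of $g$ to $\Omega$ is a limit detector. Lemma 4 supplies a sequence of equilibria, so a limit detector exists. Lemma 3 shows that it is unique, and hence that the whole sequence converges. ∎

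## Appendix B.

Write $\ell=\log P^+$. For $\gamma=0$, Equation 2 says that $q=e^{\ell-h}$. The map $g\mapsto h$ is a smooth bijection from $(-1/(2c),\infty)$ onto $\mathbb R$ with positive derivative. Thus (3) becomes

$$z\cdot\nabla h=\|\nabla h\|_1,\qquad\int q\,(\nabla\ell-\nabla h-\tau z)\cdot\nabla\phi=0\quad\text{for all }\phi\in H^1.\tag{12}$$

**Proof of Theorem 2.** (a) For fixed $q$, the functional in (4) is convex and continuous. The subgradients of $\|\cdot\|_1$ at $\nabla h$ are the vectors $z\in[-1,1]^d$ with $z\cdot\nabla h=\|\nabla h\|_1$. By the sum and chain rules for subdifferentials, (12) is exactly the optimality condition for (4). Uniqueness follows from Theorem 1.

Taking $\phi=\log q=\ell-h$ in (12) gives $\mathbb E_q|\nabla\log q|^2=\tau\,\mathbb E_q[z\cdot\nabla\log q]$. The Cauchy–Schwarz inequality gives the stated bound.

(b) The gradient in (5) minimizes the integrand of (4) at almost every point, whatever $q$ is. Choose the additive constant so that $\int P^+e^{-h}=1$ and apply (a).

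(c) If $g$ is constant, integrating Equation 2 shows that $g=g_0$ and $q=q_0$. The inequality then follows from (3).

Conversely, the inequality says that the functional $\nabla\phi\mapsto T\int\nabla q_0\cdot\nabla\phi$ has norm at most one on a subspace of $L^1(q_0\,dx;\ell_1^d)$. The Hahn–Banach theorem represents it as $\int q_0z\cdot\nabla\phi$ with $z\in[-1,1]^d$. Hence $g_0$ is the limit detector.

Finally, the inequality holds whenever $q_0>0$ and $|\partial_i\log q_0|\le\tau$ for all $i$. Since $q_0\to P^+$ in $W^{1,\infty}$ as $\gamma\to0$, the last assertion follows. ∎

**Proof of Theorem 3.** Suppose that $\Omega_0$ contains no inverted pair. Let $a_0=\max_{\partial\Omega}\ell$, and let $\mathcal R$ be the set of regular values of $\ell$ in $(a_0,\max\ell)$. It is open, and has full measure in this interval by Sard's theorem.

*Step 1: $h$ is a $C^{1,1}$ function of $\ell$.* Suppose $\ell(x)=\ell(y)\in\mathcal R$ and $h(x)>h(y)$. Moving $y$ slightly along $\nabla\ell$ would create an inverted pair. Hence $h=s(\ell)$ on $\ell^{-1}(\mathcal R)$ for a nondecreasing function $s$. Using $\ell$ as a local coordinate shows that $s\in H^1_{\rm loc}(\mathcal R)$.

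Put $n=\nabla\ell/|\nabla\ell|$ and define the surface integrals

$$A(t)=\int_{\ell=t}|\nabla\ell|,\qquad B(t)=\int_{\ell=t}\|n\|_1 .$$

Both are positive and locally Lipschitz on $\mathcal R$, because the smooth flow of $\nabla\ell/|\nabla\ell|^2$ carries nearby level sets onto each other.

Take $\phi=\psi(\ell)$ in (12), with $\psi'\in C_c^\infty(\mathcal R)$. Since $q$ is constant on regular level sets, the coarea formula gives, for almost every $t\in\mathcal R$,

$$(1-s'(t))A(t)=\tau\int_{\ell=t}z\cdot n\le\tau B(t),$$

with equality if $s'(t)>0$. Therefore $s'=(1-\tau B/A)_+$, and $s\in C^{1,1}_{\rm loc}(\mathcal R)$.

*Step 2: $s'$ vanishes.* Otherwise $s'>0$ on an open interval $J\subset\mathcal R$. On $V=\ell^{-1}(J)$ we then have $z_i=\operatorname{sign}\partial_i\ell$ almost everywhere, and $q\in C^{1,1}_{\rm loc}(V)$. By (3), the distribution

$$\operatorname{div}z=(T\Delta q-z\cdot\nabla q)/q$$

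is a locally bounded function on $V$. But $z$ is locally constant on the open set where all $\partial_i\ell\ne0$, and this set has full measure. Hence $\operatorname{div}z=0$ on $V$.

Fix $t\in J$ and let $M=\max\{x_d:\ell(x)\ge t\}$. Every maximizer is interior to $\Omega$, and so has $\ell=t$. For small $r>0$, the compact cap $\{\ell\ge t,\ x_d\ge M-2r\}$ therefore lies in $V$. Choose $\Lambda$ with $\Lambda r>\max\ell-t$, and put

$$\phi=\big(\ell-t-\Lambda(M-r-x_d)_+\big)_+ .$$

This function is Lipschitz and supported in the cap. It is not identically zero, since $t$ is a regular value. Let $e_d$ be the last coordinate vector. Almost everywhere on $\{\phi>0\}$,

$$
(z+e_d)\cdot\nabla\phi=\sum_{i<d}|\partial_i\ell|+\big(|\partial_d\ell|+\partial_d\ell\big)+\Lambda(1+z_d)\,\mathbb I[x_d<M-r]>0,
$$

where strict positivity uses $d\ge2$. This contradicts $\operatorname{div}(z+e_d)=0$ on $V$.

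*Step 3: $h$ is constant.* By the coarea formula and $\nabla\ell\ne0$ almost everywhere, $\ell^{-1}(\mathcal R)$ has full measure in $\Omega_0$. Hence $\nabla h=0$ almost everywhere in $\Omega_0$, and $h$ is constant on each component.

On each component, $\ell$ takes all values just above $a_0$. Any two components therefore share a regular value, and their constants agree by Step 1. Thus $h$, and with it $g$, is constant on $\Omega_0$. ∎
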